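# Viterbi EM for PCFGs: Nearly Tight Iteration Bounds and Slowness of Uniform Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how many iterations Viterbi EM can take on a corpus of total length $L$. For probabilistic context-free grammars without empty or unit rules, we show that it halts within $O(L^4\log L)$ iterations. For hidden Markov models with stopping probabilities, it halts within $O(L^3\log L)$. Both bounds are tight up to polylogarithmic factors, even under uniform-at-random initialization. For every $\epsilon>0$, a single grammar, or a single HMM with prescribed transitions and emissions, comes within a factor $L^{\epsilon}$ of the corresponding bound on suitable corpora.

## 1 Introduction

Viterbi EM trains a probabilistic context-free grammar (PCFG) by alternately parsing a corpus and re-estimating rule probabilities from the parses. Cohen and Smith (2010) proved that maximizing its objective is NP-hard. They also argued that sampling the initial parses uniformly is the best uninformed initialization, as measured by an approximate bound on the likelihood. They compared both results with their counterparts for $k$-means.

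That comparison suggests two ways to strengthen their work. The $k$-means method can take exponentially many iterations (Vattani, 2011), so one might expect their hardness result to extend from finding a global optimum to finding a fixed point of Viterbi EM. One might also hope that uniform initialization, or a bound on the size of the grammar, would make convergence faster.

In this paper, we show that neither strengthening is possible, by determining the exponent of the worst-case number of iterations. The table gives the results. Here $L$ is the total length of the corpus, grammars have no empty or unit rules, and HMMs have stopping probabilities and a prescribed set of allowed transitions and emissions.

| | PCFGs | HMMs and linear grammars |
|---|---|---|
| Upper bound, any grammar and any start | $O(L^4\log L)$ | $O(L^3\log L)$ |
| Lower bound, uniform start, $O((\log\log L)^2)$ rules | $L^4/(\log L)^{O(1)}$ | $L^3/(\log L)^{O(1)}$ |
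| Lower bound, uniform start, one grammar for each $\epsilon$ | $L^{4-\epsilon}$ | $L^{3-\epsilon}$ |

The lower bounds are our main result. They hold on a sequence of corpora with $L\to\infty$, with probability $1-o(1)$, however ties are broken. Thus in the worst case uniform initialization is nearly as slow as any initialization can be. Local optima play no part in this, since on our instances every run ends at the global optimum.

The two exponents differ for a concrete reason. Using a loop $T\to aT$ one more time can change the model by a divergence of order $L^{-2}$, and no change of an HMM is smaller. Using a branching rule $T\to aTT$ one more time can change it by only order $L^{-3}$. The log-likelihood has a range of roughly $L$, and our construction forces the algorithm to climb nearly that far while taking nearly the largest possible number of steps.

We fix notation in §2 and rewrite the algorithm in a convenient form in §3. The upper bounds are in §4. We build the slow instances in §5, follow the algorithm on them in §6, and deduce the lower bounds in §7. Earlier work is discussed in §8.

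## 2 Background and Notation

A grammar has a start symbol $S$ and a finite set of rules $\mathcal R$. Parameters $\boldsymbol\theta$ give, for each nonterminal $A$, a distribution $\theta_A$ over its rules. Throughout, no rule is empty ($A\to\varepsilon$) or a unit rule ($A\to A'$).

A *corpus* is a list of $n$ sentences in the language of the grammar, of total length $L$. A *parse* $\boldsymbol z$ of the corpus consists of one derivation for each sentence. It applies at most $2L$ rules. We write:

- $F_r(\boldsymbol z)$ for the number of uses of rule $r$, and $F_A(\boldsymbol z)$ for the number of uses of nonterminal $A$;
- $\mathcal L(\boldsymbol\theta,\boldsymbol z)=\prod_r\theta_r^{F_r(\boldsymbol z)}$ for the objective of Viterbi training;
- $\boldsymbol\theta(\boldsymbol z)$ for the relative frequency estimate, which maximizes $\mathcal L(\cdot,\boldsymbol z)$;
- $\Phi(\boldsymbol z)=\ln\mathcal L(\boldsymbol\theta(\boldsymbol z),\boldsymbol z)$.

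A *preterminal* is a nonterminal other than $S$ all of whose rules rewrite it to a single terminal. We call a grammar *linear* if each right-hand side contains at most one nonterminal that is not a preterminal.

An *HMM* is a linear grammar with rules of the forms $S\to E_qQ_q$ (start), $Q_q\to E_{q'}Q_{q'}$ (transition), $Q_q\to\lhd$ (stop) and $E_q\to\sigma$ (emission). Here $q,q'$ are states and $\lhd$ is an end marker. The grammar specifies which of these rules are present.

## 3 Viterbi EM

Viterbi EM starts from a parse $\boldsymbol z$ and the parameters $\boldsymbol\theta(\boldsymbol z)$. An iteration chooses any parse $\boldsymbol z'$ maximizing $\mathcal L(\boldsymbol\theta(\boldsymbol z),\boldsymbol z')$, and then moves to $\boldsymbol z'$ and $\boldsymbol\theta(\boldsymbol z')$. Nonterminals that $\boldsymbol z'$ does not use keep their old parameters. The algorithm halts when the parameters do not change, at which point it has reached a fixed point.

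The *number of iterations* means the number that change the parameters. Starting from parameters instead of a parse adds at most one.

The initializer UniformInit of Cohen and Smith (2010) draws the derivation of each sentence independently and uniformly from all derivations of that sentence.

Define $D(\boldsymbol z'\|\boldsymbol z)=\Phi(\boldsymbol z')-\ln\mathcal L(\boldsymbol\theta(\boldsymbol z),\boldsymbol z')$. If $\boldsymbol z'$ uses a rule that $\boldsymbol z$ does not, then a topmost such rule has probability zero and $D=\infty$. Otherwise

$$D(\boldsymbol z'\|\boldsymbol z)=\sum_A F_A(\boldsymbol z')\,\mathrm{KL}\big(\theta_A(\boldsymbol z')\,\|\,\theta_A(\boldsymbol z)\big).\tag{1}$$

An iteration therefore chooses

$$\boldsymbol z'\in\operatorname*{argmax}_{\boldsymbol z''}\ \big[\Phi(\boldsymbol z'')-D(\boldsymbol z''\|\boldsymbol z)\big].\tag{2}$$

Since $\boldsymbol z$ itself is a candidate, every iteration satisfies

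$$\Phi(\boldsymbol z')-\Phi(\boldsymbol z)\ \ge\ D(\boldsymbol z'\|\boldsymbol z).\tag{3}$$

## 4 Upper Bounds

We bound the gain of one iteration from below. Write $F$ and $F'$ for the counts in $\boldsymbol z$ and $\boldsymbol z'$.

**Lemma 1.** *If an iteration from $\boldsymbol z$ to $\boldsymbol z'$ changes the parameters, then $D(\boldsymbol z'\|\boldsymbol z)\ge 1/(4L^3)$. If the grammar is linear, then $D(\boldsymbol z'\|\boldsymbol z)\ge 1/(64L^2)$.*

*Proof.* The parse $\boldsymbol z'$ uses only rules used by $\boldsymbol z$. Some nonterminal $A$, used by both, has a rule whose relative frequency changes, and it changes by at least $1/(F_AF'_A)$. By Pinsker's inequality, the term of $A$ in Eq. 1 is at least $2/(F_A^2F'_A)\ge 1/(4L^3)$.

Now let the grammar be linear. Suppose first that only rules of preterminals change their counts. Then $F_A=F_A'$ for all $A$. Some relative frequency changes by at least $1/F_A$, so $D\ge 2/F_A\ge 1/L$.

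Otherwise, form a directed multigraph whose vertices are the non-preterminals used by $\boldsymbol z$ and a new vertex $\bot$. Each used rule of a non-preterminal is an edge from its left-hand side to the non-preterminal on its right-hand side, or to $\bot$ if there is none. Add an edge $\bot\to S$ with $F=F'=n$. Both $F$ and $F'$ are circulations on this graph.

Let $F_v$ and $F'_v$ be the flows through vertex $v$, and put $\rho_e=F'_e/F_e$ and $\lambda_v=F'_v/F_v$. The part of Eq. 1 due to non-preterminals is

$$D^\circ=\sum_eF'_e\ln\rho_e-\sum_vF'_v\ln\lambda_v ,$$

with $0\ln 0=0$. Let $v(e)$ denote either the tail of every edge or the head of every edge. In both cases, conservation of flow gives

$$D^\circ=\sum_eF_e\Big[\rho_e\ln\frac{\rho_e}{\lambda_{v(e)}}-\rho_e+\lambda_{v(e)}\Big]\ \ge\ \sum_eF_e\Big(\sqrt{\rho_e}-\sqrt{\lambda_{v(e)}}\Big)^2 .$$

The inequality follows from $\ln(\rho/\lambda)\ge 2(1-\sqrt{\lambda/\rho})$. Since $F_e\ge1$, we have $|\sqrt{\rho_e}-\sqrt{\lambda_v}|\le\sqrt{D^\circ}$ whenever $v$ is an endpoint of $e$.

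Every edge lies on a walk that begins with $\bot\to S$. That edge has $\rho=1$, and some edge has $\rho\ne1$. Hence there are consecutive edges $e_0,e$ with $\rho_{e_0}=1\ne\rho_e$. Comparing both with their common vertex,

$$2\sqrt{D^\circ}\ \ge\ |\sqrt{\rho_e}-1|=\frac{|F'_e-F_e|}{\sqrt{F_e}\,(\sqrt{F_e}+\sqrt{F'_e})}\ \ge\ \frac1{4L}.\qquad\square$$

Let $R=\min(|\mathcal R|,2L)$. A parse uses at most $R$ distinct rules, so $-2L\ln R\le\Phi\le0$. Together with Eq. 3 and Lemma 1, this proves the following.

**Theorem 2.** *For a grammar without empty or unit rules, Viterbi EM takes at most $8L^4\ln R$ iterations from any initial parse. If the grammar is linear, and in particular for an HMM, it takes at most $128L^3\ln R$.*

Parsing with these rational parameters takes polynomial time. A fixed point can therefore be found in polynomial time, although a global optimum cannot unless P = NP.

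## 5 A Slow Instance

We build a corpus whose parses are the points of a long lattice path, with $\Phi$ increasing along the path. The difficulty is that Eq. 2 optimizes over all parses, so the algorithm may jump ahead. We prevent long jumps by making the coordinates increasingly expensive to move, as measured by $D$.

Fix $\beta\in\{1,2\}$ and let $\gamma=\beta+2$. The case $\beta=1$ will give HMMs and $\beta=2$ will give general PCFGs. Set $\Lambda=2\cdot10^6$ and $h=3\Lambda$. We make no attempt to optimize constants.

Call integers $d\ge2$, $N$ and $m_1<\dots<m_{d+1}$ *admissible* if the ratios $q_j=m_{j+1}/m_j$ satisfy

$$q_j\ge q_0\quad\text{and}\quad q_j^8\le\min(m_j,\,N/m_j)\qquad(1\le j\le d),$$

where $q_0$ is a sufficiently large absolute constant. We choose admissible values in §7.2.

Let $\delta_j=m_j^\gamma/(100N^{\gamma-1})$. Let $r_j$ be the largest odd integer with $36\Lambda^2r_j\le q_j^\gamma$, and let $M_j=3hr_j$. For $q_0$ large enough and all $j\le d$,

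$$4\Lambda M_j\le\delta_{j+1}/\delta_j\le8\Lambda M_j,\qquad r_j\ge q_j^\gamma/(72\Lambda^2),\tag{4}$$

$$M_j\ge100\Lambda^3,\qquad 3000M_j\le m_j,\qquad m_jM_j^2\le N.\tag{5}$$

### 5.1 The Path

Coordinate $s_j$ ranges over $\{0,\dots,M_j\}$. Its *stations* are the values $h(r_j+i)$ for $i=1,\dots,r_j$. They are $h$ apart and lie at distance at least $M_j/3$ from both ends of the range.

We define a path $P_j$ in the coordinates $s_1,\dots,s_j$, where $P_0$ is a single point. Along $P_j$, the coordinate $s_j$ increases from $0$ to $M_j$ in unit steps. At each station it waits while the lower coordinates traverse $P_{j-1}$, forwards at odd-numbered stations and backwards at even-numbered ones. At all other times the lower coordinates rest.

Since $r_j$ is odd, $P_j$ runs from $(0,\dots,0)$ to $(M_1,\dots,M_j)$. It never repeats a point. A step that changes $s_j$ has *level* $j$. A *checkpoint* is a point all of whose coordinates are stations. There are $\prod_j r_j$ checkpoints on $P_d$.

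At each point of $P_d$, level $j$ has a *mode* $\mu_j\in\{+,-,\mathrm{lo},\mathrm{hi}\}$. It records whether $P_j$ is being traversed forwards, is being traversed backwards, rests at its start, or rests at its end. The *local state* of level $j$ is $(\mu_j,s_j)$. Mode lo requires $s_j=0$, and mode hi requires $s_j=M_j$. We have $\mu_d=+$, and the local state of level $j$ determines $\mu_{j-1}$:

- If $s_j$ is the $i$th station, then $\mu_{j-1}$ is $\mu_j$ for odd $i$ and $-\mu_j$ for even $i$.
- Otherwise $\mu_{j-1}$ is lo if an even number of stations lie below $s_j$, and hi if an odd number do.

By induction, the points of $P_d$ correspond exactly to the sequences of local states that obey these rules.

The *progress* $p_j$ is $s_j$ in mode $+$, is $M_j-s_j$ in mode $-$, and is $0$ in the other two modes. A step of level $j$ increases $p_j$ by one. Apart from $s_j$, it can change only $\mu_{j-1}$, because $s_{j-1}\in\{0,M_{j-1}\}$ is not a station at that moment.

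### 5.2 Storing Numbers in Rule Counts

Consider a nonterminal $T$ with the two rules $T\to aT^\beta$ and $T\to b$. Suppose other rules introduce it $k$ times, where $1\le k\le N$. If its first rule is used $\xi$ times, then its second is used $k+(\beta-1)\xi$ times. Let $\varphi(\xi)$ be its contribution to $\Phi$:

$$\varphi(\xi)=\begin{cases}\xi\ln\xi+k\ln k-(\xi+k)\ln(\xi+k),&\beta=1,\\ \xi\ln\xi+(\xi+k)\ln(\xi+k)-(2\xi+k)\ln(2\xi+k),&\beta=2.\end{cases}$$

The second derivatives are, respectively,

$$\frac{k}{\xi(\xi+k)}\qquad\text{and}\qquad\frac{k^2}{\xi(\xi+k)(2\xi+k)}.$$

With $\kappa=k^\beta/(100N^{\beta+1})$, this gives $\kappa\le\varphi''\le100\kappa$ on $[N,3N]$.

The counts are affine in $\xi$, and $\varphi'(\xi)$ is the inner product of their direction with $\ln\theta_T$. So when $\xi$ changes to $\xi'$, the contribution of $T$ to $D$ is $\varphi(\xi')-\varphi(\xi)-(\xi'-\xi)\varphi'(\xi)$.

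A *dial* is a pair of such nonterminals with the same $k$ and with $\xi=2N+y$ and $\xi=2N-y$. We call $y\in[0,N]$ its *value*. Up to a constant, a dial contributes $f(y)=\varphi(2N+y)+\varphi(2N-y)-2\varphi(2N)$ to $\Phi$. We have $f(0)=f'(0)=0$ and $2\kappa\le f''\le200\kappa$. Therefore

$$\kappa y^2\le f(y)\le100\kappa y^2,\qquad 2\kappa y\le f'(y)\le200\kappa y,\tag{6}$$

and moving the dial from $y$ to $y'$ contributes to $D$ an amount in

$$\big[\,\kappa(y'-y)^2,\ 100\kappa(y'-y)^2\,\big].\tag{7}$$

Level $j$ has two dials, both with $k=m_j$, so that $\kappa m_j^2=\delta_j$. We drop the index $j$ for the moment. In local state $(\mu,s)$ with progress $p$, the first dial has value $y=ms$. The second has value $w=\lfloor w^*\rfloor$, where

$$f(w^*)=200\delta M^2+\Lambda\delta p-f(ms).$$

By Eqs. 5 and 6, the right-hand side lies in $[100\delta M^2,225\delta M^2]$, while $f(mM)\le100\delta M^2$ and $f(15mM)\ge225\delta M^2$. So there is a unique solution $w^*\in[mM,H]$, where $H=15mM\le N$. Rounding it down lowers $f$ by at most $f'(H)\le3000\delta M/m\le\delta$. Hence

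$$f(y)+f(w)=200\delta M^2+(\Lambda p-\eta)\delta,\qquad w\in[mM,H],\tag{8}$$

where $\eta\in[0,1]$ depends only on the local state.

### 5.3 The Grammar and the Corpus

It remains to realize these dial values while keeping every other rule count constant. The path will be written in the corpus, so that the grammar depends only on $d$ and $\beta$.

Form a directed multigraph with a node $(j,\mu)$ for each level and mode, and a sink. Each local state $(\mu,s)$ of level $j$ is an edge from $(j,\mu)$ to $(j-1,\mu')$, where $\mu'$ is the mode it determines. For $j=1$ the edge goes to the sink.

Number the $c=4d+1$ nodes by $0,\dots,c-1$ in order of decreasing level, with $(d,+)$ first and the sink last. Paths from node $0$ to node $c-1$ correspond to points of $P_d$.

The grammar $\boldsymbol G_{d,\beta}$ is defined as follows. Subscripts of $K$ are taken modulo $c$, and $W_j$ abbreviates the string $T_{j,1}T_{j,2}T_{j,3}T_{j,4}Y$.

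1. The terminals are $a$, $b$, a tick $\bullet$, markers $\rhd$ and $\lhd$, a closing bracket $]$, and opening brackets $[_1,\dots,[_d$.
2. The start rules are $S\to\rhd K_0$ and $S\to[_j\,W_j$ for each $j$.
3. For each $i$, we have $K_i\to\bullet K_{i+1}$, and $K_i\to\sigma K_i$ when $\sigma$ is $a$, $b$ or a bracket.
4. We also have $K_0\to[_j\,W_j$ for each $j$, and $K_0\to\lhd$.
5. For $1\le j\le d$ and $1\le i\le4$, we have $T_{j,i}\to aT_{j,i}^{\,\beta}$ and $T_{j,i}\to b$.
6. Finally, we have $Y\to\bullet Y$ and $Y\to\ ]\,K_0$.

There are $O(d^2)$ rules. Write $\langle\xi\rangle=a^\xi b^{1+(\beta-1)\xi}$. Each $T_{j,i}$ derives this string in exactly one way, using its first rule $\xi$ times, and derives no proper prefix or extension of it.

For an edge $u\to v$ of level $j$, with dial values $y$ and $w$, let

$$\omega=[_j\ \langle H_j+y\rangle\langle H_j-y\rangle\langle H_j+w\rangle\langle H_j-w\rangle .$$

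The multiset of letters of $\omega$ depends only on $j$. Let $\tilde\omega$ be $\omega$ with its opening bracket moved to the end. The *block* of the edge is

$$\bullet^{\,u+1}\ \ (\tilde\omega\,\bullet)^{c-1}\ \ \omega\ \ \bullet^{\,v-u}\ \ ]\ \ (\bullet\ ])^{c-1}\ \ \bullet^{\,c-v+1}.$$

It contains exactly $3c$ ticks. The corpus consists of:

- one *main sentence*, which is $\rhd$, then all blocks in order of decreasing level, then $\bullet^{\,c-1}\lhd$;
- for each $j$, one sentence $[_j\,\langle2N-H_j\rangle^4\,]\lhd$ and $m_j-2$ copies of $[_j\,b^4\,]\lhd$.

Level $j$ has $2M_j+4$ blocks, each of length $O(dm_jM_j)$. By Eq. 5, $N\le L=O(d^2N)$.

**Lemma 3.** *The parses of the corpus correspond bijectively to the points of $P_d$. In each parse, $(T_{j,1},T_{j,2})$ and $(T_{j,3},T_{j,4})$ are dials with $k=m_j$, whose values are the $y$ and $w$ of the local state of level $j$. Every other rule has the same count in all parses.*

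*Proof.* Each rule produces one terminal, at its left end, so we read derivations from left to right. The only choice arises when $K_0$ meets $[_j$, which it may pass over (item 3) or *open* (item 4). The sentences other than the main one therefore have a single derivation each.

In the main sentence, the bracket of a copy of $\tilde\omega$ cannot be opened, because a tick follows it. If the bracket of $\omega$ is opened, the four $T$'s must derive the four strings $\langle\cdot\rangle$. Then $Y$ must read $\bullet^{\,v-u}\,]$ and return to $K_0$.

Between blocks, say that the derivation is *at node* $v'$ if the pending nonterminal is $K_{-v'}$. It begins at node $0$. In the block of $u\to v$, it reaches $\omega$ with $K_{u-v'}$, so it can open the block exactly when $v'=u$. If it does, then $2c-v$ ticks remain after the return to $K_0$, and it finishes at node $v$. If it does not, it reads $3c$ ticks and stays at $v'$. The suffix $\bullet^{\,c-1}\lhd$ can be read only from node $c-1$. Thus derivations correspond to paths from $0$ to $c-1$, and each opens one block per level.

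The other sentences introduce each $T_{j,i}$ exactly $m_j-1$ times and use its first rule $2N-H_j$ times. Adding the opened block gives the stated dials.

Now consider the remaining rules. In an unopened block, each $K_i$ reads the letters of $\omega$ once, in some order, and reads one closing bracket. In an opened block, the same is true of $K_1,\dots,K_{c-1}$, while $K_0$ passes over nothing. These counts depend only on the level of the block and on whether it is opened. So the rules $K_i\to\sigma K_i$ have constant counts.

Along any path the differences $v-u$ sum to $c-1$, so $Y$ reads $c-1$ ticks. The $K_i$ read the other ticks of the main sentence. They do so in cyclic order, because an opened block both leaves from and returns to $K_0$. So the tick rules have constant counts. Finally, the numbers of starts, openings of each level, returns and stops are constant. $\square$

## 6 Viterbi EM on the Instance

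Write $\boldsymbol z_0,\boldsymbol z_1,\dots$ for the parses in the order of $P_d$. By Lemma 3, only the dials contribute to $D$ and to differences in $\Phi$.

**Lemma 4.** *Let $t<t'$. Let $j$ be the highest level of a step between $\boldsymbol z_t$ and $\boldsymbol z_{t'}$, and suppose there are $g$ steps of that level. Then:*

1. $|\Phi(\boldsymbol z_{t'})-\Phi(\boldsymbol z_t)-\Lambda g\delta_j|\le2\delta_j$.
2. $D(\boldsymbol z_{t'}\|\boldsymbol z_t)\ge\sum_i\delta_i\big(s_i(t')-s_i(t)\big)^2$.
3. *If $t'=t+1$, then* $D(\boldsymbol z_{t'}\|\boldsymbol z_t)<(\Lambda-2)\delta_j$.

*Proof.* (1) The local states above level $j$ do not change, and $p_j$ increases by $g$. By Eq. 8, level $j$ contributes $\Lambda g\delta_j$ with an error of at most $\delta_j$. By Eqs. 8 and 4, a level $i<j$ contributes at most $(\Lambda M_i+1)\delta_i\le\delta_{i+1}/2$ in absolute value. These amounts sum to at most $\delta_j$.

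(2) Apply the lower bound in Eq. 7 to the first dial of each level.

(3) Only levels $j$ and $j-1$ can change. At either level, $w$ stays in $[mM,H]$, where $f'\ge2\kappa mM$.

At level $j$, the value $y\in[0,mM]$ moves by $m$. By Eq. 6, $f(y)$ changes by at most $200\delta M$. By Eq. 8, $f(w)$ changes by at most $200\delta M+(\Lambda+1)\delta\le202\delta M$, so $w$ moves by at most $101m$. By Eq. 7, this level contributes at most $100(1+101^2)\delta_j=1{,}020{,}200\,\delta_j$.

At level $j-1$, if $j\ge2$, the value $y$ does not move. So $f(w)$ changes by at most $(\Lambda M+1)\delta\le2\Lambda M\delta$, and $w$ moves by at most $\Lambda m$. This level contributes at most $100\Lambda^2\delta_{j-1}\le\delta_j$, by Eqs. 4 and 5. The total is less than $(\Lambda-2)\delta_j$. $\square$

**Lemma 5.** *From any initial parse, Viterbi EM moves forwards along $P_d$ until it reaches the last point, which is the global optimum. Its number of iterations is at least the number of checkpoints after the initial parse.*

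*Proof.* By Lemma 4(1), $\Phi$ strictly increases along the path. If $\boldsymbol z_t$ is not the last point, then parts (1) and (3) give

$$\Phi(\boldsymbol z_{t+1})-D(\boldsymbol z_{t+1}\|\boldsymbol z_t)>\Phi(\boldsymbol z_t).$$

Any maximizer $\boldsymbol z_{t'}$ in Eq. 2 therefore has $\Phi(\boldsymbol z_{t'})>\Phi(\boldsymbol z_t)$, so $t'>t$. The parameters change, since $D(\boldsymbol z_{t'}\|\boldsymbol z_t)>0$ by part (2).

It remains to show that the stretch $\boldsymbol z_t,\dots,\boldsymbol z_{t'}$ contains at most one checkpoint. Suppose it contains one, and take $j$ and $g$ as in Lemma 4. The stretch lies within one traversal of $P_j$, so $s_j$ moves monotonically by $g$. Let $\Delta=|s_{j-1}(t')-s_{j-1}(t)|$, omitting its term below if $j=1$. Eq. 3 and Lemma 4 give

$$g^2\delta_j+\Delta^2\delta_{j-1}\ \le\ (\Lambda g+2)\delta_j\ \le\ 2\Lambda g\,\delta_j.\tag{9}$$

Hence $g\le2\Lambda<h$, and $s_j$ visits exactly one station during the stretch. If $j=1$, there is exactly one checkpoint and we are done.

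Suppose $j\ge2$. The coordinate $s_{j-1}$ moves only while $s_j$ is at that station, so it moves monotonically. Since $g\ge1$, at one end of the stretch $s_j$ is not a station, and there $s_{j-1}\in\{0,M_{j-1}\}$. At the checkpoint, $s_{j-1}$ is a station. Thus $\Delta\ge M_{j-1}/3$. On the other hand, Eqs. 9 and 4 give

$$\Delta^2\le(2\Lambda g-g^2)\,\delta_j/\delta_{j-1}\le8\Lambda^3M_{j-1}.$$

Together these imply $M_{j-1}\le72\Lambda^3$, contradicting Eq. 5. $\square$

The instance can be put in standard forms. Each conversion below gives a bijection on parses and preserves $\Phi$ and $D$, because it keeps the counts of the existing rules and adds only nonterminals that have a single rule. Each leaves $O(d^2)$ rules.

**Chomsky normal form ($\beta=2$).** Replace the terminals in long rules by new preterminals. Then binarize, using new nonterminals.

**HMMs ($\beta=1$).** Replace $W_j$ by $T_{j,1}$. Replace $T_{j,i}\to b$ by $T_{j,i}\to bT_{j,i+1}$, where $T_{j,5}$ means $Y$. Every rule other than $K_0\to\lhd$ now has the form $A\to\sigma A'$.

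Create a state for each nonterminal $A$, emitting only a new symbol $\diamond$. For each rule $A\to\sigma A'$, create a state that is entered from $A$, emits only $\sigma$, and leads only to $A'$. The HMM starts in the state for $S$ and may stop only in the state for $K_0$. Insert $\diamond$ before every letter of the corpus, which doubles $L$.

## 7 Uniform-at-Random Initialization

### 7.1 Bounding the Number of Iterations

By Lemma 3, UniformInit starts at a uniformly random point of $P_d$. Such a point is unlikely to be near the end.

**Lemma 6.** *Let $0<\alpha<1$. With probability at least $1-\alpha-1/r_1-1/r_d$, Viterbi EM started by UniformInit takes at least*

$$\alpha\,(72\Lambda^2)^{-d}\,(m_{d+1}/m_1)^\gamma$$

*iterations on the instance of §5.*

*Proof.* The path $P_d$ consists of $r_d$ traversals of $P_{d-1}$ and at most $3hr_d$ other points. Since $d\ge2$, we have $|P_{d-1}|>M_1=3hr_1$. So the initial point lies in one of the traversals with probability at least $1-1/r_1$, and each traversal is equally likely.

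Given that it lies in a traversal, it lies in one of the first $r_d-\lceil\alpha r_d\rceil$ with probability at least $1-\alpha-1/r_d$. In that case at least $\alpha\prod_jr_j$ checkpoints follow it. Apply Lemma 5 and Eq. 4. $\square$

### 7.2 Choosing the Scales

We want $m_{d+1}/m_1$ close to $N$ while keeping $d$ small. In both choices below we take $\alpha=1/\ln N$ and all $q_j$ tend to infinity, so the probability in Lemma 6 is $1-o(1)$.

*A fixed grammar.* Given $\epsilon>0$, fix $d\ge2$ with $\gamma d/(d+15)>\gamma-\epsilon$. For a large integer $q$, let $m_j=q^{j+7}$ and $N=q^{d+15}$. These values are admissible, and $L=\Theta(N)$. Lemma 6 gives $\Omega(q^{\gamma d}/\log q)$ iterations, which exceeds $L^{\gamma-\epsilon}$ for large $q$.

*A slowly growing grammar.* Let $N=2^\nu$ with $\nu$ large, and let $\ell_0=\lceil\log_2\nu\rceil$. Set $m_j=2^{\ell_j}$, where

$$\ell_1=8\ell_0,\qquad \ell_{j+1}=\ell_j+\big\lfloor\min(\ell_j,\nu-\ell_j)/8\big\rfloor .$$

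Stop at the first index $d+1$ for which $\nu-\ell_{d+1}<8\ell_0$. For $j\le d$ we have $q_j\ge2^{\ell_0}\ge\nu$ and $q_j^8\le\min(m_j,N/m_j)$, and $d\ge2$ for large $\nu$. So the values are admissible.

Each step either multiplies $\ell_j$ by at least $17/16$ or multiplies $\nu-\ell_j$ by at most $15/16$. Hence $d=O(\log\nu)$ and $(72\Lambda^2)^d=\nu^{O(1)}$. Also $m_{d+1}/m_1\ge N/(2\nu)^{16}$. Lemma 6 gives $N^\gamma/\nu^{O(1)}$ iterations, and $N\le L=O(N\log^2\nu)$.

With the conversions of §6, we have proved our main result.

**Theorem 7.** *Let $\gamma=4$ for grammars in Chomsky normal form, and $\gamma=3$ for HMMs as defined in §2. For each of these two classes:*

1. *For every $\epsilon>0$, there is one grammar in the class, and a sequence of corpora with $L\to\infty$, on which Viterbi EM started by UniformInit takes at least $L^{\gamma-\epsilon}$ iterations with probability $1-o(1)$.*
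2. *There is a sequence of corpora with $L\to\infty$, and of grammars in the class with $O((\log\log L)^2)$ rules, on which it takes at least $L^\gamma/(\log L)^{O(1)}$ iterations with probability $1-o(1)$.*

*Both statements hold for every way of breaking ties, and on these instances every run ends at the global optimum.*

## 8 Related Work

The closest work is Cohen and Smith (2010), from which we take the problem and the initializer. Cohen and Smith (2012) continue the study of hardness for probabilistic grammars. These papers concern the value of the objective and do not bound the number of iterations. The 2010 paper asks whether Viterbi training stays NP-hard when the size of the grammar is restricted. We do not address that question. Theorem 7(1) concerns the analogous question for the algorithm, and shows that no exponent below 4 is valid for all fixed grammars.

For HMMs, Juang and Rabiner (1990) studied the convergence of the algorithm under the name segmental $k$-means. Allahverdyan and Galstyan (2011) compared it with maximum likelihood estimation, and found that it converges faster in the model they analyze. We know of no earlier polynomial bound on its worst-case number of iterations for PCFGs or discrete HMMs, and of no earlier superlinear lower bound.

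Much more is known for $k$-means. Arthur and Vassilvitskii (2006) proved a superpolynomial lower bound, and Vattani (2011) proved an exponential one in the plane. Har-Peled and Sadri (2005) gave polynomial upper bounds for point sets of polynomial spread. The first part of Lemma 1 applies the same general idea as their work: discreteness forces a minimum gain in the objective. The improvement for linear grammars additionally uses conservation of flow.

Two other ingredients have antecedents. Eq. 2 is the hard-assignment analogue of the proximal view of EM (Chrétien and Hero, 2000). Recursively traversing a path forwards and backwards is familiar from Klee and Minty (1972), and separating the traversals by connecting segments is used in the long paths of Horn et al. (1994). Those constructions slow down algorithms that move to a neighbor. Here the E-step examines all parses, so the separation has to come from the curvature of the likelihood, and the whole path must be encoded in a corpus far shorter than the path.

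## 9 Conclusion

Up to polylogarithmic factors, the worst-case number of iterations of Viterbi EM is $L^4$ for PCFGs without empty or unit rules, and $L^3$ for HMMs with stopping probabilities. Uniform initialization lowers neither exponent, and fixed grammars approach both. Our instances are artificial, use prescribed rule sets, and involve very large constants. The exact logarithmic factors remain open, as do the exponents for fully connected models.

## References

A. Allahverdyan and A. Galstyan. 2011. Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs. In *Advances in NIPS*. arXiv:1312.4551.

D. Arthur and S. Vassilvitskii. 2006. How slow is the $k$-means method? In *Proc. of SoCG*.

S. Chrétien and A. O. Hero. 2000. Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Transactions on Information Theory*, 46(5).

S. B. Cohen and N. A. Smith. 2010. Viterbi training for PCFGs: Hardness results and competitiveness of uniform initialization. In *Proc. of ACL*, pages 1502–1511.

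S. B. Cohen and N. A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3).

S. Har-Peled and B. Sadri. 2005. How fast is the $k$-means method? *Algorithmica*, 41:185–202.

J. Horn, D. E. Goldberg, and K. Deb. 1994. Long path problems. In *Proc. of PPSN III*.

B.-H. Juang and L. R. Rabiner. 1990. The segmental $K$-means algorithm for estimating parameters of hidden Markov models. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 38(9).

V. Klee and G. J. Minty. 1972. How good is the simplex algorithm? In *Inequalities III*. Academic Press.

A. Vattani. 2011. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4). arXiv:0812.0382.
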